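# The Number of Best Responses Needed for Bilinear Multiagent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-agent planning problems with limited interaction can be written as separable bilinear programs and solved by repeatedly computing best responses. We determine how many best responses are needed to reach an error $\epsilon$. For every interaction matrix and every pair of bounded convex constraint sets, the answer is given by one geometric quantity, the *convention number*. The upper and lower bounds differ by a factor of about two in $\epsilon$ and by a factor polynomial in the dimensionality $n$ and in $\log(1/\epsilon)$. Up to a factor $2^{O(n)}$, the answer is the square root of the size of the smallest $\epsilon$-net of one agent's policies. For Euclidean unit balls it is $\prod_i\max(1,\sigma_i/\epsilon)^{1/2}$, up to absolute constants in $\epsilon$ and in the count, where the $\sigma_i$ are the singular values of the interaction matrix. These results give optimal forms of the offline bound and the dimensionality reduction of Petrik and Zilberstein, and extend them to arbitrary constraint structure.

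## 1. Introduction

We study the cost of coordinating two agents that act independently and share a reward. The standard example is the transition-independent decentralized Markov decision process, or DEC-MDP (Becker, Zilberstein, Lesser, & Goldman, 2004). Petrik and Zilberstein (2009) formulated such problems as bilinear programs with an interaction term $x^\mathsf{T}Cy$. Their algorithm computes best responses at a sequence of pivot points. Each best response requires solving a local planning problem, which may be much larger than the dimensionality $n$ of the interaction.

Their analysis places both feasible sets in Euclidean unit balls and gives two guarantees. First, directions in which the singular value of $C$ is at most $\epsilon$ can be removed with error at most $\epsilon$ (their Theorem 18). Second, best responses on a grid of about $(\sqrt n\,\|C\|_2/\epsilon)^n$ points give error at most $\epsilon$ (their Theorem 21 and Lemma 22). They observe that the balls can be poor approximations of the constraints, and they leave other norms open.

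Better upper bounds follow from work in other areas. The exponent $n/2$ can be obtained from polytope approximation (Dudley, 1974; Bronshteyn & Ivanov, 1975), including adaptive methods in fixed dimension (Rote, 1992; Lotov, Bushenkov, & Kamenev, 2004). It also follows from the algorithm of Vavasis (1992) for indefinite quadratic programs; see Luo, Bai, Lim, and Peng (2019) and Del Pia (2026) for later developments. Arya, da Fonseca, and Mount (2023) approximate a convex body in fixed dimension with a number of facets proportional to the square root of its surface area. In arbitrary dimension, Alon, Lee, Shraibman, and Vempala (2013) and Alon, Lee, and Shraibman (2014) adapt to the shape of a bilinear problem by enumerating an $\epsilon$-net of its payoff vectors. To our knowledge, no earlier result determines the cost for a given constraint structure.

We do so for the least number $Q(\epsilon)$ of best responses that guarantees error $\epsilon$ for all local rewards. There are three results.

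1. For every constraint structure (Theorem 12),
$$\tfrac16\,\nu(\epsilon)\;\le\;Q(\epsilon)\;\le\;O\big(n^2\log^2(2+\Delta/\epsilon)\big)\,\nu(0.49\,\epsilon).$$
Here $\Delta$ is the range of the interaction. The convention number $\nu(\epsilon)$ is the largest possible number of equally good joint policies such that any miscoordination among them loses more than $\epsilon$.

2. If the smallest $\epsilon$-net has $N(\epsilon)$ points, then $Q(\epsilon)=2^{\pm O(n)}\sqrt{N(\epsilon)}$ (Theorem 14). A greedy pivot rule attains this bound.

3. For unit balls, $\frac13\Pi(\epsilon)\le Q(\epsilon)\le 6\,\Pi(\epsilon/64)$, where $\Pi(t)=\prod_i\max(1,\sigma_i/t)^{1/2}$ (Theorem 10). The worst case for a given norm is $(\|C\|_2/\epsilon)^{n/2}$, up to a factor polynomial in $n$ and $\log(\|C\|_2/\epsilon)$.

Like the original offline bound, these results count best responses. They do not bound the time spent choosing pivots.

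Section 2 defines the model and the convention number. Section 3 presents the algorithms. Section 4 treats unit balls, and Section 5 treats arbitrary constraints. Two longer proofs are deferred to Appendix A.

## 2. Formulating the Best-Response Complexity

A separable bilinear program has the form
$$\max\big\{s_1^\mathsf{T}w+r_1^\mathsf{T}x+x^\mathsf{T}Cy+r_2^\mathsf{T}y+s_2^\mathsf{T}z \;\big|\; (x,w)\in X,\ (y,z)\in Y\big\},$$
where $X$ and $Y$ are nonempty polytopes. Sign constraints, if there are any, are part of $X$ and $Y$.

### 2.1 Interaction Structures and Queries

**Definition 1.** An *interaction structure* consists of the matrix $C$ and two compact convex sets $K$ and $L$. A program *conforms* to it if $x\in K$ and $y\in L$ in every feasible solution.

Assumption 17 of Petrik and Zilberstein (2009) takes $K$ and $L$ to be unit balls. The most informative choice is the pair of projections of $X$ and $Y$.

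We normalize the structure as follows. Translating $K$ and $L$ to contain the origin changes only the linear and constant terms. On the spans of the translated sets, $x^\mathsf{T}Cy$ has some rank $n$, the *dimensionality*, which we assume is positive. There it equals $\langle Ux,Vy\rangle$ for linear maps $U,V$ onto $\mathbb R^n$. We use $Ux$ and $Vy$ as the new interaction variables. Thus $K$ and $L$ are convex bodies in $\mathbb R^n$, and the interaction is $\langle x,y\rangle$.

A policy of agent 1 is now summarized by a pair $(x,a)$, where $x\in K$ and $a$ is its local reward. A policy of agent 2 is a pair $(y,b)$ with $y\in L$. Their joint value is $a+\langle x,y\rangle+b$. Conversely, any two finite lists of such pairs, together with their mixtures, form a conforming program.

A *query* to agent 1 at $y\in\mathbb R^n$ returns a policy $(x(y),a(y))$ that attains the *best-response function*
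$$g(y)=\max_{(x,a)}\;a+\langle x,y\rangle .$$
Ties are broken by an arbitrary fixed rule. The function $g$ is convex, and $x(y)$ is a subgradient at $y$. Queries to agent 2 are defined symmetrically.

**Definition 2.** Consider randomized algorithms that know the interaction structure and access the program through queries. On every conforming program, with probability at least $2/3$, they must return a solution within $\epsilon$ of optimal together with its value. $Q(\epsilon)$ is the infimum of the worst-case expected number of queries of such an algorithm.

*Remark* 3. If the optimal values of two programs differ by more than $\epsilon$, no reported value is correct for both. Runs on the two programs with the same random choices must therefore differ with probability at least $1/3$.

### 2.2 Conventions

**Definition 4.** Pairs $(x_1,y_1),\dots,(x_m,y_m)$ in $K\times L$ are *$\tau$-separated conventions* if there are numbers $a_i,b_i$ such that
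$$a_i+\langle x_i,y_i\rangle+b_i=0\ \text{ for all } i,\qquad a_i+\langle x_i,y_j\rangle+b_j<-\tau\ \text{ for all } i\ne j. \tag{1}$$
The *convention number* $\nu(\tau)$ is the largest such $m$.

We also use some related quantities. Define the norms
$$\|y\|_K=\max_{x,x'\in K}\langle x-x',y\rangle,\qquad \|x\|_L=\max_{y,y'\in L}\langle x,y-y'\rangle,$$
and write $|\cdot|$ for the Euclidean norm. The *range* $\Delta$ is the maximum of $\langle x-x',y-y'\rangle$ over $x,x'\in K$ and $y,y'\in L$. Let $N(\tau)$ be the least number of $\|\cdot\|_K$-balls of radius $\tau$ that cover $L$. Let $\mu(t)$ be the largest number of pairs in $K\times L$ with
$$\langle x_i-x_j,\,y_i-y_j\rangle>t\quad\text{for all } i\neq j. \tag{2}$$

Combining the four relations in Eq. (1) for indices $i$ and $j$ gives Eq. (2) with $t=2\tau$. That inequality in turn prevents $y_i$ and $y_j$ from lying in one $\|\cdot\|_K$-ball of radius $\tau$. Hence
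$$\nu(\tau)\le\mu(2\tau)\le N(\tau)<\infty .$$
Throughout, $\lambda=n\ln(2+\Delta/\epsilon)$.

## 3. Solving Bilinear Programs with Few Best Responses

The algorithms in this section share one online error bound and differ in how they select pivots. They always return a correct answer.

### 3.1 Online Error Bound

Let $S\subseteq L$ be the set of points at which agent 1 has been queried. It initially contains one arbitrary point $y_0$. For $p\in K$ and $y\in L$, define
$$l(y)=\max_{u\in S}\big(a(u)+\langle x(u),y\rangle\big),\qquad v(p)=\min_{u\in S}\big(g(u)-\langle p,u\rangle\big),\qquad \phi(p)=\min_{u\in L}\big(g(u)-\langle p,u\rangle\big).$$
The algorithm knows $l$ and $v$, which satisfy $l\le g$ and $v\ge\phi$. The *gap* and the *online bound* are
$$G(p,y)=v(p)+\langle p,y\rangle-l(y),\qquad e=\max_{K\times L}G .$$
As $S$ grows, $l$ can only increase, while $v$ and $G$ can only decrease. Since $\phi(p)+\langle p,y\rangle\le g(y)$, we have
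$$G(p,y)\le\big(v(p)-\phi(p)\big)+\big(g(y)-l(y)\big). \tag{3}$$

**Proposition 5.** *We have $g-l\le e$ on $L$. If $g-l\le\epsilon$ on $L$, then $|S|$ queries to agent 2 give a solution within $\epsilon$ of optimal.*

*Proof.* Let $p=x(y)$. Then $g(u)\ge g(y)+\langle p,u-y\rangle$ for all $u$, so $v(p)+\langle p,y\rangle\ge g(y)$. Thus $G(p,y)\ge g(y)-l(y)$.

For the second claim, query agent 2 at $x(u)$ for each $u\in S$. The best pair obtained has value $\max_{(y,b)}(l(y)+b)$, and the optimum is $\max_{(y,b)}(g(y)+b)$. $\square$

### 3.2 Greedy Pivot Selection

While $e>\epsilon$, the *greedy algorithm* finds a maximizer $(p,y)$ of $G$ and queries $y$. This is the maximal-error rule of Petrik and Zilberstein (2009), except that the bounds use all of $S$ instead of the vertices of one simplex. Similar rules appear in the sandwich algorithm (Rote, 1992) and in optimistic linear support (Roijers, Whiteson, & Oliehoek, 2015).

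**Proposition 6.** *The greedy algorithm makes at most $1+2\mu(\epsilon/2)$ queries to agent 1.*

*Proof.* Let $(p_j,y_j)$ be the pivot of step $j\ge1$, and let $l_j$ be the lower bound just before that query. Put $x_j=x(y_j)$ and $a_j=a(y_j)$. Call step $j$ *large* if $g(y_j)-l_j(y_j)>\epsilon/2$, and *small* otherwise.

If $i<j$ and step $j$ is large, then
$$\langle x_j-x_i,y_j-y_i\rangle=\big(g(y_j)-a_i-\langle x_i,y_j\rangle\big)+\big(g(y_i)-a_j-\langle x_j,y_i\rangle\big)>\epsilon/2 .$$
Indeed, the first term exceeds $\epsilon/2$ and the second is nonnegative. So there are at most $\mu(\epsilon/2)$ large steps.

Now let $i<j$ with step $i$ small. The point $y_i$ maximizes $\langle p_i,\cdot\rangle-l_i$ on $L$, so
$$l_j(y_j)\ge l_i(y_j)\ge l_i(y_i)+\langle p_i,y_j-y_i\rangle .$$
The gap at step $j$ exceeds $\epsilon$, and therefore
$$\epsilon<g(y_i)+\langle p_j,y_j-y_i\rangle-l_j(y_j)\le \epsilon/2+\langle p_j-p_i,y_j-y_i\rangle .$$
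The pairs $(p_j,y_j)$ of the small steps thus satisfy Eq. (2) with $t=\epsilon/2$. There are at most $\mu(\epsilon/2)$ of them. $\square$

### 3.3 Random Pivot Selection

Eq. (2) bounds only the sum of the two miscoordination losses between $i$ and $j$. The lower bound in Section 5 needs each loss to be large, as in Eq. (1). The next lemma lets us work with $\nu$ in place of $\mu$. This use of Turán's theorem on a directed graph is familiar from learning with feedback graphs (Alon, Cesa-Bianchi, Gentile, & Mansour, 2013).

**Lemma 7.** *Let $f:L\to\mathbb R$, $\tau>0$ and $\eta\ge0$. For $i=1,\dots,m$, let $y_i\in L$ and $h_i=a_i+\langle x_i,\cdot\rangle$, where $x_i\in K$ and $h_i(y_i)\ge f(y_i)-\eta$. Say that $i$ covers $j$ if $h_i(y_j)\ge f(y_j)-\tau-\eta$. Then $i$ covers $j$ for at least $m^2/(2\nu(\tau))$ ordered pairs $(i,j)$. The same holds with $K$ and $L$ exchanged.*

*Proof.* Join two distinct indices when either covers the other. Put $b_j=-h_j(y_j)$, so that
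$$a_i+\langle x_i,y_j\rangle+b_j=h_i(y_j)-h_j(y_j).$$
This is $0$ when $i=j$, and it is less than $-\tau$ when $i$ does not cover $j$. Every independent set therefore has at most $\nu=\nu(\tau)$ vertices. By Turán's theorem, the graph has at least $(m^2/\nu-m)/2$ edges. Each edge gives a covering pair, and each index covers itself, which proves the count. The last claim holds because Definition 4 is symmetric in $K$ and $L$. $\square$

We use the center-of-gravity method (Bubeck, 2015, Theorem 2.1). Suppose a convex function varies by at most $D$ on a convex body in $\mathbb R^n$. This deterministic method evaluates the function and a subgradient at no more than $\lceil 3n\ln(2+D/\delta)\rceil$ points of the body. The best of these points has value within $\delta$ of the minimum.

For $p\in K$, let Refine($p$) run this method on $g-\langle p,\cdot\rangle$ over $L$ and add the queried points to $S$. We may take $D=\Delta$, because
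$$g(y)-g(y')-\langle p,y-y'\rangle\le\langle x(y)-p,y-y'\rangle\le\Delta .$$
For a given program, the best point $\hat y(p)$ depends only on $p$. It satisfies
$$g(\hat y(p))-\langle p,\hat y(p)\rangle\le\phi(p)+\delta. \tag{4}$$

Fix $\delta$-nets $P\subseteq K$ and $R\subseteq L$ in the norms $\|\cdot\|_L$ and $\|\cdot\|_K$, respectively. Both bodies have diameter $\Delta$ in these norms, so the volume argument gives nets with at most $(1+2\Delta/\delta)^n$ points. Call a pair in $P\times R$ *open* if its gap exceeds $\epsilon-2\delta$. The identity
$$G(p,y)=\min_{u,u'\in S}\big(g(u)-a(u')+\langle p,y-u\rangle-\langle x(u'),y\rangle\big)$$
shows that $G$ is 1-Lipschitz in each argument on $K\times L$. Thus $e\le\epsilon$ when no pair is open.

Algorithm 1 samples uniformly from the region that has not been eliminated, as Malherbe and Vayatis (2017) do for Lipschitz functions.

---

**Algorithm 1**: RandomPivot

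1. Query agent 1 at an arbitrary $y_0\in L$.
2. While some pair is open: draw an open pair $(p,y)$ uniformly, query agent 1 at $y$, and run Refine($p$).
3. Return the solution given by Proposition 5.

---

**Proposition 8.** *Fix $0<\theta<1/2$ and let $\delta=(1-2\theta)\epsilon/3$. Algorithm 1 makes $O(\lambda^2)\,\nu(\theta\epsilon)$ queries in expectation. The constant depends only on $\theta$.*

*Proof.* Put $\tau=\theta\epsilon$ and $\nu=\nu(\tau)$, so that $\epsilon-2\delta=2\tau+\delta$. Let $W$ be the current set of open pairs, and define
$$A=\{(p,y)\in W\mid v(p)-\phi(p)>\tau+\delta\},\qquad B=\{(p,y)\in W\mid g(y)-l(y)>\tau\}.$$
Eq. (3) gives $W=A\cup B$. Neither $A$ nor $B$ ever gains an element.

Apply Lemma 7 to the elements of $B$ with $f=g$ and $\eta=0$. The element $(p,y)$ is assigned the point $y$ and the function $a(y)+\langle x(y),\cdot\rangle$. If this element is drawn, the query at $y$ removes from $B$ every element that it covers.

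Next apply the exchanged form of the lemma to the elements of $A$ with $f=-\phi$ and $\eta=\delta$. The element $(p,y)$ is assigned the point $p$ and the function $\langle\cdot,\hat y(p)\rangle-g(\hat y(p))$. The hypothesis of the lemma is Eq. (4). If this element is drawn, $\hat y(p)$ enters $S$. Every element $(p',y')$ that it covers then has $v(p')\le\phi(p')+\tau+\delta$ and leaves $A$.

Let $\Phi=|A|+|B|\ge|W|$. The expected decrease of $\Phi$ in one round is at least
$$\frac{|A|^2+|B|^2}{2\nu|W|}\ge\frac{\Phi^2}{4\nu|W|}\ge\frac{\Phi}{4\nu}.$$
The probability that some pair is open after $t$ rounds is therefore at most $2|P||R|\exp(-t/(4\nu))$. Hence the expected number of rounds is $O(\nu\lambda)$. Each round makes $O(\lambda)$ queries, and the last step at most doubles the total. $\square$

Randomization can be removed at a small additional cost in queries. The proof is in Appendix A.

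**Proposition 9.** *A deterministic algorithm finds a solution within $\epsilon$ of optimal using $O(\lambda^4)\,\nu(\epsilon/5)$ queries.*

## 4. Dimensionality and Singular Values

In this section the original sets $K$ and $L$ are unit balls, and $\sigma_1\ge\dots\ge\sigma_n$ are the nonzero singular values of $C$. Splitting the singular value decomposition evenly between the agents gives the normalized structure
$$K=L=E=\Big\{z\in\mathbb R^n\;\Big|\;\sum_i z_i^2/\sigma_i\le1\Big\}.$$
Recall that $\Pi(t)=\prod_i\max(1,\sigma_i/t)^{1/2}$. Let $E_t$ be the section of $E$ by the span of the axes with $\sigma_i>t$.

**Theorem 10.** *For unit balls and every $\epsilon>0$,*
$$\tfrac13\,\Pi(\epsilon)\le Q(\epsilon)\le6\,\Pi(\epsilon/64),$$
*and the greedy algorithm attains the upper bound. Moreover, if $\epsilon\le\sigma_1=\|C\|_2$, then*
$$Q(\epsilon)\le O\big(n^{7/2}\ln(2n\sigma_1/\epsilon)\big)\,(\sigma_1/\epsilon)^{n/2}. \tag{5}$$

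The bound $6\,\Pi(\epsilon/64)$ follows from Propositions 5 and 6 and the next lemma. The lower bound and Eq. (5) are proved in Appendix A. The midpoints used below are the parametrization of monotone sets due to Minty (1962).

**Lemma 11.** *If $K=L=E$, then $\nu(t)\ge\Pi(2t)$ and $\mu(t)\le\Pi(t/32)$.*

*Proof.* Take a maximal set of points $z^1,\dots,z^m\in E_{2t}$ with pairwise distances greater than $\sqrt{2t}$. The balls of that radius around them cover $E_{2t}$, so $m\ge\Pi(2t)$ by volume. Set $x_i=y_i=z^i$ and $a_i=b_i=-|z^i|^2/2$. Then $a_i+\langle x_i,y_j\rangle+b_j=-|z^i-z^j|^2/2$, so these are $t$-separated conventions.

For the second claim, take pairs that satisfy Eq. (2). Their midpoints $z^i=(x_i+y_i)/2$ lie in $E$, and
$$|z^i-z^j|^2\ge\langle x_i-x_j,y_i-y_j\rangle>t. \tag{6}$$
Put $\rho^2=t/8$. The axes with singular value at most $\rho^2$ contribute at most $4\rho^2$ to this squared distance. The projections of the midpoints to $E_{\rho^2}$ are therefore more than $2\rho$ apart. In the span of $E_{\rho^2}$, the balls of radius $\rho$ around them are disjoint and lie in $2E_{\rho^2}$. Their number is at most
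$$\prod_{\sigma_i>\rho^2}\frac{2\sqrt{\sigma_i}}{\rho}\le\Pi(t/32). \qquad\square$$

Petrik and Zilberstein (2009) showed that the threshold $\sigma_i\le\epsilon$ is optimal among linear reductions. Theorem 10 shows that every direction above this threshold costs a factor $\sqrt{\sigma_i/\epsilon}$ for *any* best-response algorithm. Directions below $\epsilon/64$ add nothing to the bound for the greedy algorithm, even though it performs no reduction. When all singular values are equal, Eq. (5) and the lower bound agree in both the exponent and its base.

## 5. Offline Bounds for Arbitrary Constraints

We now return to general $K$ and $L$ and state the main result.

**Theorem 12.** *Fix $0<\theta<1/2$. For every interaction structure and every $\epsilon>0$,*
$$\tfrac16\,\nu(\epsilon)\le Q(\epsilon)\le O\big(n^2\ln^2(2+\Delta/\epsilon)\big)\,\nu(\theta\epsilon),$$
*where the constant depends only on $\theta$. Deterministically, $O\big(n^4\ln^4(2+\Delta/\epsilon)\big)\,\nu(\epsilon/5)$ queries suffice.*

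The upper bounds are Propositions 8 and 9. The lower bound is the next lemma. It embeds set disjointness in the local rewards, in the spirit of Nisan and Segal (2006).

**Lemma 13.** *$Q(\epsilon)\ge\nu(\epsilon)/6$.*

*Proof.* Take $m=\nu(\epsilon)$ conventions as in Eq. (1). Choose $\beta>\epsilon$ such that all off-diagonal values are at most $-\beta$. For $\xi,\zeta\in\{0,1\}^m$, give agent 1 the policies $(x_i,a_i+\beta\xi_i)$ and agent 2 the policies $(y_j,b_j+\beta\zeta_j)$. A pair with $i\ne j$ has value at most $\beta$. The pair $(i,i)$ has value $\beta(\xi_i+\zeta_i)$.

In the first program, $\xi$ is uniform and $\zeta=\mathbf 1-\xi$, so the optimum is $\beta$. The second program is obtained from the first by choosing an independent uniform index $i^*$ and setting $\xi_{i^*}=\zeta_{i^*}=1$. Its optimum is $2\beta$.

Answer a query $y$ to agent 1 as follows. Sort the indices by decreasing $a_i+\langle x_i,y\rangle$, breaking ties by index. Inspect the bits $\xi_i$ in this order until a 1 is found or the list ends. No later index can be strictly better than one that has the bonus. Return the earliest maximizer among the inspected indices. Answer queries to agent 2 in the same way using $\zeta$.

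Consider the run on the first program, and suppose it makes $T$ queries in expectation. Given the algorithm's random choices and all inspections so far, the bits at the uninspected indices are independent and fair. Each query therefore inspects at most two new indices in expectation. The index $i^*$ is independent of this run, so it is inspected with probability at most $2T/m$. If it is not inspected, the runs on the two programs coincide. Remark 3 gives $2T/m\ge1/3$. $\square$

Each agent in this proof makes one choice among $m$ actions, so the hard programs are DEC-MDPs. If $K$ and $L$ are polytopes, we may add their vertices as policies with a fixed, sufficiently negative reward. The argument is unaffected, and $K$ and $L$ become the exact projections of the feasible sets.

The next theorem compares $Q(\epsilon)$ with the cost of enumerating the best possible net.

**Theorem 14.** *There is an absolute constant $c$ such that, for every interaction structure and every $\epsilon>0$,*
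$$c^{-n}\sqrt{N(\epsilon)}\le Q(\epsilon)\le c^{n}\sqrt{N(\epsilon)}.$$
*The greedy algorithm attains the upper bound.*

*Proof.* For convex bodies in $\mathbb R^n$, write $A\approx B$ if each can be covered by $2^{O(n)}$ translates of the other. We use two known results.

- Every convex body $A$ satisfies $A\approx F$ for some centered ellipsoid $F$ (Milman, 1986; Milman & Pajor, 2000, for nonsymmetric bodies).
- If $A$ and $B$ are origin-symmetric and $M$ translates of $B$ cover $A$, then $2^{O(n)}M$ translates of the polar $A^\circ$ cover $B^\circ$ (König & Milman, 1987).

Choose such ellipsoids for $K$ and for $L$. By the singular value decomposition, a change of variables $x\mapsto Tx$, $y\mapsto T^{-\mathsf T}y$ makes both equal to one ellipsoid $E$ with semi-axes $\sqrt{\sigma_i}$. This change preserves the interaction. Define $\Pi$ from these $\sigma_i$.

The body $K-K$ contains a translate of $K$ and is covered by $2^{O(n)}$ translates of $2E$. Hence $K-K\approx E$, and so $(K-K)^\circ\approx E^\circ$. The unit ball of $\|\cdot\|_K$ is $(K-K)^\circ$. Thus, within a factor $2^{O(n)}$, $N(\epsilon)$ is the number of translates of $\epsilon E^\circ$ needed to cover $E$.

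Equivalently, this is the number of unit balls needed to cover an ellipsoid with semi-axes $\sigma_i/\epsilon$. Projecting onto the axes with $\sigma_i>\epsilon$ shows that it is at least $\Pi(\epsilon)^2$. Enlarging the other semi-axes to 1 and using the volume argument shows that it is at most $3^n\Pi(\epsilon)^2$. Therefore
$$\sqrt{N(\epsilon)}=2^{\pm O(n)}\,\Pi(\epsilon).$$

Eqs. (1) and (2) pass to subfamilies. They also survive a translation of all the $x_i$ or all the $y_i$; in Eq. (1) the translation is absorbed into the $a_i$ and $b_j$. By the pigeonhole principle, the values of $\nu$ and $\mu$ for $(K,L)$ are within a factor $2^{O(n)}$ of their values for $(E,E)$. Scaling $t$ by a constant changes $\Pi(t)$ by a factor $2^{\pm O(n)}$. Lemma 11 now gives
$$\nu(\epsilon)\ge2^{-O(n)}\Pi(\epsilon),\qquad \mu(\epsilon/2)\le2^{O(n)}\Pi(\epsilon).$$
Lemma 13 and Propositions 5 and 6 complete the proof. $\square$

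The constraints can matter much more than the singular values.

**Example 15.** Suppose there are $n$ shared tasks with unit reward, and each agent can perform at most one. Then $C=I$ and $K=L=\{x\ge\mathbf 0\mid\mathbf 1^\mathsf{T}x\le1\}$. For $\epsilon<1$ no singular direction can be discarded, and the enclosing unit balls require at least $\epsilon^{-n/2}/3$ queries.

For fixed $\epsilon\le1/2$ and growing $n$, however, $Q(\epsilon)=n^{\Theta(1/\epsilon)}$. For the upper bound, let $k=\lceil4/\epsilon\rceil$. Two points of $K$ whose coordinates round down to the same multiples of $1/k$ have squared distance at most $2/k$. Eq. (6) then gives $\mu(\epsilon/2)\le\binom{n+k}{k}$.

For the lower bound, let $k=\lfloor1/(2\epsilon)\rfloor$. Greedy selection gives $\Omega(n^{k/2})$ sets of $k$ tasks with pairwise intersections smaller than $k/2$. The uniform distributions on these sets have squared distances greater than $2\epsilon$. They give $\epsilon$-separated conventions as in Lemma 11.

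## 6. Conclusion and Further Work

The convention number determines how many best responses a separable bilinear program requires, for every interaction structure and within the factors stated in Theorem 12. Random pivots attain this bound. Greedy pivots attain the square-root bound for all structures and the singular-value bound for unit balls.

The main remaining question is the cost of choosing pivots. Algorithm 1 can scan its nets, which have $(2+\Delta/\epsilon)^{O(n)}$ points regardless of the size of the local problems. The deterministic construction of Proposition 9 is much more expensive. It would be useful to identify structures for which open pairs can be sampled quickly. We also do not know whether the greedy rule satisfies a bound of the form in Theorem 12.

## Appendix A. Proofs

**Proof of Proposition 9.** We use a hitting-set argument of the kind introduced by Haussler and Welzl (1987). Let $\tau=\epsilon/5$, $\delta=\epsilon/100$ and $\nu=\nu(\tau)$. Define $P$, $R$ and open pairs as in Section 3.3, and query an arbitrary $y_0\in L$. Call a function on $L$ *admissible* if, at each point of $L$, it has an affine minorant that is tight there and has slope in $K$.

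We first construct a family $H$ of functions, independent of the program, with $\ln|H|=O(\nu\lambda^2)$. For every admissible $f$ with $f(y_0)=0$, it will contain a function $\tilde f$ such that
$$f-\tau-2\delta\le\tilde f\le f+2\delta\quad\text{on }R. \tag{7}$$

By Lemma 7 with $\eta=0$, in any nonempty subset of $R$ some tight minorant is within $\tau$ of $f$ on at least a fraction $1/(2\nu)$ of the points. Repeating this on the remaining points gives $k=\lfloor2\nu\ln|R|\rfloor+1$ minorants whose maximum is at least $f-\tau$ on $R$.

Write a minorant that is tight at $y$ as $\gamma+\langle x,\cdot-y_0\rangle$. Then $\gamma\le f(y_0)=0$. If $x'\in K$ is the slope of a minorant that is tight at $y_0$, then $\gamma\ge\langle x'-x,y-y_0\rangle\ge-\Delta$. Round $x$ to $P$, and round $\gamma$ toward zero to a multiple of $\delta$. This changes the minorant by at most $2\delta$ on $L$. Let $H$ consist of all maxima of $k$ rounded functions. Then Eq. (7) holds, and $|H|\le(|P|(1+\Delta/\delta))^k$, as required.

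The algorithm proceeds in phases. At the start of a phase, weight each $y\in R$ by the fraction of open pairs whose second component is $y$. Consider those sets
$$\{y\in R\mid h(y)-h'(y)>\tau+5\delta\},\qquad h,h'\in H,$$
that have weight at least $1/4$. By averaging, some point belongs to at least a quarter of the sets in any collection of them. Greedy selection therefore gives a set $J\subseteq R$ of $O(\nu\lambda^2)$ points that meets them all.

Suppose that $f$ and $f'$ are admissible, agree at $y_0$, and satisfy $f-f'\le\delta$ on $J$. Subtract their common value at $y_0$. Eq. (7) gives $\tilde f-\tilde f'\le\tau+5\delta$ on $J$, so the set defined by $\tilde f$ and $\tilde f'$ has weight less than $1/4$. Outside that set, Eq. (7) gives
$$f-f'\le2\tau+9\delta. \tag{8}$$
Query agent 1 at every point of $J$. Afterwards Eq. (8) applies to $f=g$ and $f'=l$.

Perform the same construction with $K$ and $L$ exchanged, using the base point $x_0=x(y_0)$ and the first components of the same open pairs. Run Refine on every point of the resulting subset of $P$. The functions $-\phi$ and $-v$ are admissible in the exchanged sense, and $\phi(x_0)=v(x_0)=a(y_0)$. By Eq. (4), Eq. (8) applies to $f=-\phi$ and $f'=-v$.

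For more than half of the pairs that were open, Eq. (3) now gives $G\le4\tau+18\delta=\epsilon-2\delta$. Hence no pair is open after $O(\lambda)$ phases. Each phase makes $O(\nu\lambda^3)$ queries, and Proposition 5 completes the proof. $\square$

**Proof of Theorem 10.** It remains to prove the lower bound and Eq. (5).

*The lower bound.* Let $Z$ be the intersection of $E_\epsilon$ with a fine grid in its span. Let $\eta$ bound both the distance from any point of $E_\epsilon$ to $Z$ and the diameter of every proper face of $\operatorname{conv}Z$. We may take $\eta\to0$ as the mesh tends to zero. Indeed, $\operatorname{conv}Z\supseteq(1-o(1))E_\epsilon$, so each proper face lies in a cap of the ellipsoid whose diameter vanishes.

In the first program, both agents have the policies $(z,-|z|^2/2)$ for $z\in Z$. The joint value is $-|x-y|^2/2$, and the optimum is $0$. In the second program, both agents receive a bonus $\beta>\epsilon/2$ at one uniformly chosen $z^*\in Z$. Its optimum is $2\beta$. Break ties by a fixed order on $Z$.

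Consider a query $y\in\mathbb R^n$ to either agent. Without the bonus, the policy $z$ scores $(|y|^2-|y-z|^2)/2$. Let $\pi$ be the point of $\operatorname{conv}Z$ nearest to $y$. The vector $y-\pi$ is orthogonal to the smallest face containing $\pi$, which may be the whole polytope. That face contains some $z'\in Z$ within $\eta$ of $\pi$. Hence
$$|y-z'|^2\le|y-\pi|^2+\eta^2,\qquad |y-z^*|^2\ge|y-\pi|^2+|\pi-z^*|^2 .$$
The two programs therefore give the same answer unless $|\pi-z^*|^2\le2\beta+\eta^2$.

Let the mesh tend to zero and let $2\beta$ decrease to $\epsilon$. By volume, the fraction of $Z$ in a ball of radius $\sqrt{2\beta+\eta^2}$ is at most $(1+o(1))/\Pi(\epsilon)$, uniformly in the center. A run on the first program is independent of $z^*$. If it makes $T$ queries in expectation, Remark 3 gives $(1+o(1))T/\Pi(\epsilon)\ge1/3$.

*Eq. (5).* This part follows the idea of Vavasis (1992), with an efficient covering in place of his grid. Put
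$$t=\frac1{2n},\qquad r^2=(1-t)\epsilon,\qquad \delta=\frac{t^2\epsilon}{2}.$$
A ball of radius $\rho>1$ in $\mathbb R^n$ can be covered by $O(n^{5/2}\rho^n)$ unit balls (Rogers, 1963). Since $(1-t)^n\ge1/2$, the ball of radius $\sqrt{\sigma_1}$ can be covered by $O(n^{5/2})(\sigma_1/\epsilon)^{n/2}$ balls of radius $r$. We may take their centers inside it.

For each center $z$, let $q(y)=|y-2z|^2/2$, and run the center-of-gravity method on $g+q$ over $E$ with accuracy $\delta$. This function varies by at most $7\sigma_1$, so a run uses $O(n\ln(2n\sigma_1/\epsilon))$ queries. Let $l$ be the lower bound formed from all queries.

Fix $y\in E$, and put $x=x(y)$. Choose a center $z$ within $r$ of $(x+y)/2$. Let $\hat y$ be the best point of its run, and put $d=\hat y-y$. At every queried point, $l$ has the same value as $g$ and admits the same subgradient. The run is therefore also a valid run on $F=l+q$, and $F(\hat y)\le\min_EF+\delta$. Strong convexity of $F$ gives
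$$F(\hat y)-\delta\le F((1-t)\hat y+ty)\le(1-t)F(\hat y)+tF(y)-\tfrac12t(1-t)|d|^2 .$$
Thus $F(y)\ge F(\hat y)+\frac12(1-t)|d|^2-\delta/t$. We also have
$$l(\hat y)=g(\hat y)\ge g(y)+\langle x,d\rangle,\qquad q(\hat y)=q(y)+\langle y-2z,d\rangle+\tfrac12|d|^2 .$$
Combining these relations and using $|x+y-2z|\le2r$, we obtain
$$g(y)-l(y)\le2r|d|-\Big(1-\frac t2\Big)|d|^2+\frac\delta t\le\frac{r^2}{1-t/2}+\frac{t\epsilon}{2}\le\epsilon .$$
The last step uses $1-t\le(1-t/2)^2$. Proposition 5 now gives Eq. (5). $\square$
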